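# A Short Proof of Universality for Large-Scale Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Panahi and Hassibi showed that the optimal cost and the empirical distribution of a regularized least squares solution have limits that do not depend on the law of the i.i.d. sensing matrix. Their theorem covers strongly convex regularizers and, under a sparsity condition, the LASSO. Its proof, like later ones, solves a reference model and then transfers the answer to other matrices. We give a direct proof with neither step. The Gaussian measurement noise makes the optimal cost, as a function of two coordinates, asymptotically quadratic. The central limit theorem and two exact inner-product identities then determine the limit. The regularizer is never smoothed, the matrix entries need only four moments, and the sparsity condition disappears.

## 1 Introduction

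A standard way to estimate a structured vector from linear observations is to solve

$$\min_{x\in\mathbb R^n}\ \frac12\|y-Ax\|^2+\sum_{j=1}^n f(x_j),\tag{1}$$

where $A$ is an $m\times n$ sensing matrix and $f:\mathbb R\to\mathbb R$ is convex. The choice $f(x)=\lambda|x|$ with $\lambda>0$ gives the LASSO. We study (1) when $m/n\to\gamma\in(0,\infty)$ and

$$y=Ax_0+\nu.\tag{2}$$

Here $A$, $x_0$ and $\nu$ are independent. The entries of $\sqrt m\,A$, $x_0$ and $\nu$ are i.i.d. with laws $\mu$, $\xi$ and $\mathcal N(0,\sigma^2)$, respectively. We write $\hat x$ for any measurably chosen minimizer and $w=\hat x-x_0$ for its error.

### 1.1 Previous Work

For Gaussian matrices, the limit of (1) was found by approximate message passing [2] and by Gordon's comparison theorem [3, 4]. Korada and Montanari [5] used Lindeberg replacement to prove universality of a box-constrained LASSO cost. Panahi and Hassibi [1] proved the theorem considered here. They combine the Gaussian analysis with row-by-row replacement for smoothed regularizers. They then pass from costs to solutions by perturbation, and reach the LASSO through two restricted isometry arguments.

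Han and Shen [6] give a more general framework, built from Lindeberg replacement, Gordon's theorem and $\ell_\infty$ bounds on the solution. For the LASSO with $m<n$, these bounds require $\lambda$ to be large enough. Dudeja, Sen and Lu [7] treat strongly convex problems for a much wider class of matrices, using the moment method for message passing.

Our proof is a cavity, or leave-one-out, argument. El Karoui [8] made this method rigorous for ridge-regularized smooth losses, by expanding the solution after deleting a row and after deleting a column. Liu [9] gives column update formulas for the LASSO. Closest in spirit is the work of Zhang, Louart, Tiomoko and Liao [10], who avoid differentiating the penalty by adding an artificial Gaussian field, deleting rows and following a Hamilton–Jacobi interpolation. They assume a Poincaré inequality for the data and a loss of bounded slope, which excludes (1).

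The relation between the noise–residual correlation and the divergence of the residual comes from the second order Stein formula of Bellec and Zhang [11]. We combine it with the zero-bias transformation of Goldstein and Reinert [12]. What we believe to be new is the resulting Lemma 1, and its use to find the limit without an expansion in the rows.

## 2 Main Results

Let $X\sim\xi$ and $\Gamma\sim\mathcal N(0,1)$ be independent. Put $S_f(q,y)=\min_x\{\frac q2(x-y)^2+f(x)\}$, with minimizer $\hat x_f(q,y)$. The *essential optimization* of [1] is

$$C_f(\gamma,\sigma)=\max_{\beta\ge0}\min_{p>0}\left\{\frac{p\beta(\gamma-1)}2+\frac{\gamma\sigma^2\beta}{2p}-\frac{\gamma\beta^2}2+\mathbb E\,S_f\Big(\frac\beta p,\,p\Gamma+X\Big)\right\}.\tag{3}$$

When it has a unique solution $(\hat p,\hat\beta)$, define $\hat X=\hat x_f(\hat\beta/\hat p,\hat p\Gamma+X)$ and $W=\hat X-X$.

Throughout, $\mu$ has mean zero, unit variance and a finite fourth moment, and $\xi$ is arbitrary.

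**Theorem 1.** *Let $\sigma>0$, and let $f$ be convex with exactly one minimizer. Then:*

- *The optimal cost in (1), divided by $n$, converges in probability to $C_f(\gamma,\sigma)\in(-\infty,\infty]$.*
- *If this value is finite, then (3) has a unique solution, and the empirical distributions of $\hat x$ and $w$ converge weakly, in probability, to the laws of $\hat X$ and $W$.*

A separate limiting argument adds the noiseless case and the quadratic risk.

**Theorem 2.** *Let $\sigma\ge0$, and let $f$ be strongly convex or equal to $\lambda|x|$. Then the first claim of Theorem 1 holds. Whenever (3) has a unique solution, the empirical distributions converge as in Theorem 1, and $\|w\|^2/n\to\mathbb EW^2$ in probability.*

## 3 Remarks

### 3.1 Relation to the Original Statement

Strongly convex functions and $\lambda|x|$ have exactly one minimizer. Theorem 1 therefore contains both cases of [1, Theorem 1] for noisy measurements, and Theorem 2 covers the boundary value $\sigma=0$. If $C_f=\infty$, then (3) has no unique solution and $\hat X$ is not defined.

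We do not need the conditions in [1] on the third, fifth and sixth moments. For the LASSO, we need neither sub-Gaussian entries nor a bound on the effective sparsity $M_0=\Pr(\hat X\ne0)$. The supplement of [1] has a further result on non-separable regularizers, which we do not address.

### 3.2 Results Used Without Proof

Besides elementary convex analysis, the law of large numbers and the Lindeberg–Feller central limit theorem, we use three facts.

- **Efron–Stein inequality** [13, Theorem 3.1]. If $R$ is a square-integrable function of independent variables, and $R^{(i)}$ is obtained by resampling the $i$th one, then $\operatorname{Var}R\le\sum_i\mathbb E(R-R^{(i)})_+^2$.
- **Stein's variance bound** [11, Theorem 2.1], which follows from two Gaussian integrations by parts. If $\nu\sim\mathcal N(0,\sigma^2I_m)$ and $V:\mathbb R^m\to\mathbb R^m$ is Lipschitz, then
$$\mathbb E\big(\nu^TV(\nu)-\sigma^2\operatorname{div}V(\nu)\big)^2\le\sigma^2\,\mathbb E\|V(\nu)\|^2+\sigma^4\,\mathbb E\|\nabla V(\nu)\|_F^2.\tag{4}$$
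- **Operator norm** [14]. For $A$ as above, there is a constant $K_0$ with $\Pr(\|A\|\le K_0)\to1$.

## 4 Technical Discussion

### 4.1 An Overview of the Approach

Define

$$u=y-A\hat x=\nu-Aw,\qquad g=A^Tu,\qquad h=A^T\nu,\qquad q_n=\frac{\nu^Tu}{m\sigma^2}.$$

Optimality says that $g_j\in\partial f(\hat x_j)$.

Freeze two coordinates and minimize over the others. The result is a convex function of $\nu$ with a 1-Lipschitz gradient, however rough $f$ is. Moving the frozen coordinates shifts $\nu$ in an independent random direction. Lemma 1 shows that every such function is asymptotically quadratic in such a direction, with curvature $q_n$.

It follows that $g_j+q_nw_j$ is close to the inner product of the $j$th column with an independent vector. It is thus asymptotically Gaussian, with variance $\|u\|^2/m$.

Only this variance and $q_n$ remain unknown. Multiplying $\nu-u=Aw$ by $\nu^T$ and by $u^T$ gives

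$$\|\nu\|^2-\nu^Tu=h^Tw,\qquad \nu^Tu-\|u\|^2=g^Tw.\tag{5}$$

In the limit, these are the saddle point equations of (3).

## 5 Conclusion

The universality theorem of [1] follows from one expansion of smooth convex functions, the central limit theorem and the identities (5). With noisy measurements, the LASSO needs no separate treatment.

### 5.1 Future Research

Lemma 1 is quantitative, but our identification of the limit uses compactness and gives no rate. It would also be useful to know which non-Gaussian noise laws admit a similar lemma.

# Supplement: Proofs

## A Definitions

Constants $K$ do not depend on $n$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one. The columns of $A$ are $a_1,\dots,a_n$. For a row or column $a$ of $A$ and a fixed vector $b$, expanding the fourth power gives

$$\mathbb E(a^Tb)^4\le K\|b\|^4/m^2.\tag{6}$$

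Adding a constant, we assume $f\ge0$. Since $f$ is convex with one minimizer, $f(x)\to\infty$ as $|x|\to\infty$. We relabel the coordinates by an independent uniform permutation. This preserves the law of the data and makes the coordinates exchangeable, even if $\hat x$ is not unique.

For a fixed $\epsilon\in[0,1]$, put

$$k(x,v)=f(x+v)+\frac\epsilon2v^2,\qquad k_j=k(x_{0j},\cdot),\qquad F(v)=\frac12\|\nu-Av\|^2+\sum_jk_j(v_j).$$

**Theorem 1 concerns $\epsilon=0$.** Positive $\epsilon$ is used only for Theorem 2. Let $w$ minimize $F$, let $\Phi=F(w)$, and define $u=\nu-Aw$, $g$, $h$ and $q_n$ as in Section 4. Then $g_j\in\partial k_j(w_j)$. Set

$$\Psi(p,\beta)=\frac{\gamma\beta}2\Big(p+\frac{\sigma^2}p-\beta\Big)+\mathbb E\min_v\Big\{\frac{\beta v^2}{2p}-\beta\Gamma v+k(X,v)\Big\}.\tag{7}$$

For $\epsilon=0$, expanding the square in $S_f$ shows that $\Psi$ is the objective in (3).

For an index set $J$, define

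$$\phi_J(b)=\min_{v:\,v_J=0}\ \frac12\|b-Av\|^2+\sum_{j\notin J}k_j(v_j).$$

This is the Moreau envelope of a convex function. Hence it is convex, and its gradient $U_J(b)$ is 1-Lipschitz and equals the optimal residual $b-Av$. The function $\phi_J$ does not involve $\nu$ or the pairs $(a_j,x_{0j})$ with $j\in J$. Moreover,

$$u=U_J\Big(\nu-\sum_{j\in J}w_ja_j\Big).\tag{8}$$

## B Proof of Theorem 1

### B.1 A Quadratic Expansion

**Lemma 1.** *Let $\phi:\mathbb R^m\to\mathbb R$ be convex with 1-Lipschitz gradient $U$, and let $\nu\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma>0$. Let $z$ be independent of $\nu$, with i.i.d. entries distributed as $Y/\sqrt m$, where $\mathbb EY=0$, $\mathbb EY^2=s$ and $\mathbb EY^4<\infty$. Then*

$$\mathbb E\left|\phi(\nu+z)-\phi(\nu)-z^TU(\nu)-\frac s2\,\frac{\nu^TU(\nu)}{m\sigma^2}\right|\le K\Big(m^{-1/4}+\frac{\|U(0)\|}m\Big),$$

*where $K$ depends only on $\sigma$ and the law of $Y$.*

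*Proof.* We may assume $s>0$. Put $R(z)=\phi(\nu+z)-\phi(\nu)-z^TU(\nu)$.

**Step 1: Fluctuations.** Fix $\nu$. The function $R$ is convex and $\|\nabla R(z)\|\le\|z\|$. Replacing $z_i$ by an independent copy $z_i'$ lowers $R$ by at most $\partial_iR(z)(z_i-z_i')$. By Efron–Stein,

$$\operatorname{Var}_zR\le\mathbb E\Big[\|z\|^2\Big(\max_iz_i^2+\frac sm\Big)\Big]\le\frac K{\sqrt m}.$$

The last step is Cauchy–Schwarz, with $\mathbb E\|z\|^4\le K$ and $\mathbb E\max_iz_i^4\le\mathbb EY^4/m$.

**Step 2: The mean.** Let $Y^*$ be independent of the other variables, with the zero-bias density $x\mapsto\mathbb E[Y1_{Y>x}]/s$. Fubini's theorem gives $\mathbb E[Y\psi(Y)]=s\,\mathbb E\psi'(Y^*)$ for Lipschitz $\psi$, and $\mathbb E|Y^*|=\mathbb E|Y|^3/(2s)$.

Let $z^{i}$ be $z$ with its $i$th entry replaced by $Y^*/\sqrt m$. For $t\in[0,1]$, define a vector field $V_t$ by $V_{t,i}(b)=\mathbb E\,U_i(b+tz^{i})$. Applying the zero-bias identity in each coordinate gives

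$$\mathbb E_zR=\int_0^1\mathbb E_z\big[z^TU(\nu+tz)\big]\,dt=s\int_0^1t\,\frac{\operatorname{div}V_t(\nu)}m\,dt.\tag{9}$$

Each $V_{t,i}$ is 1-Lipschitz, so $\|\nabla V_t\|_F^2\le m$. Also,

$$|V_{t,i}(b)-\mathbb E\,U_i(b+tz)|\le K/\sqrt m,\qquad\|\mathbb E\,U(b+tz)-U(b)\|\le\sqrt s.$$

Hence $\|V_t(b)-U(b)\|\le K$ for all $b$. Since $\|U(\nu)\|\le\|U(0)\|+\|\nu\|$, the bound (4) yields

$$\mathbb E\big|\sigma^2\operatorname{div}V_t(\nu)-\nu^TU(\nu)\big|\le K\big(\sqrt m+\|U(0)\|\big).$$

Insert this in (9) and use Step 1. ∎

### B.2 A Priori Bounds

This subsection allows $\sigma=0$. The first lemma is the usual net argument, as in [15].

**Lemma 2.** *There are $\delta,K>0$ such that w.h.p. the following holds for all $L\ge0$ and $v\in\mathbb R^n$. If at most $\delta n$ entries of $v$ exceed $L$ in absolute value, then $\|v\|\le K(\|Av\|+L\sqrt n)$.*

*Proof.* For a unit vector $b$, use (6) and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$. For a small fixed $\theta>0$, they give

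$$\Pr(\|Ab\|\le\tfrac12)\le e^{\theta m/4}(1-\theta+K\theta^2)^m\le e^{-cm},\qquad c>0.$$

The $\delta n$-sparse unit vectors have a $1/(4K_0)$-net of size at most $\binom n{\lfloor\delta n\rfloor}(1+8K_0)^{\delta n}$. This is below $e^{cm/2}$ for small $\delta$. So w.h.p. $\|Ab\|\ge\|b\|/4$ for all $\delta n$-sparse $b$. Apply this to the part of $v$ exceeding $L$; the rest has norm at most $L\sqrt n$. ∎

Suppose that $\Phi\le Mn$ for a constant $M$. Then $\|u\|^2\le2Mn$ and $\sum_jf(x_{0j}+w_j)\le Mn$. For a large constant $L$, at most $\delta n/2$ entries of $x_0+w$ therefore exceed $L/2$ in absolute value. The same is true of $x_0$ w.h.p. Since $Aw=\nu-u$, Lemma 2 shows that w.h.p.

$$\Phi\le Mn\quad\Longrightarrow\quad\|w\|^2\le K_Mn.\tag{10}$$

This settles the case $\mathbb ES_f(1,X)=\infty$. Indeed, $\sum_jS_f(1,x_{0j})\le\frac12\|w\|^2+\Phi$, so (10) and the law of large numbers force $\Phi/n\to\infty$ in probability. Also $\Psi=\infty$ for $\beta>0$, because the minimum in (7) is at least $\min\{1,\frac\beta{2p}\}S_f(1,X)-\beta p\Gamma^2$.

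From now on, assume $\mathbb ES_f(1,X)<\infty$. Let $v_j^*$ minimize $\frac12v^2+k_j(v)$. Then

$$-v_j^*\in\partial k_j(v_j^*),\qquad \tfrac12(v_j^*)^2+k_j(v_j^*)\le2S_f(1,x_{0j}).\tag{11}$$

**Lemma 3.** *Put $\zeta_j=a_j^TU_{\{j\}}(\nu)$. With high probability,*

$$\|u\|^2+\|w\|^2\le Kn,\qquad |g_j|\le|\zeta_j|+K|v_j^*|\quad\text{for all }j.$$

*Moreover, $\|u\|_4^4+\|h\|_4^4+\|\zeta\|_4^4=O_P(n)$.*

*Proof.* By (11), $\Phi\le F(v^*)\le Kn$ w.h.p. So (10) gives the first bound.

The function $\ell(t)=a_j^TU_{\{j\}}(\nu-ta_j)$ is nonincreasing and $\|A\|^2$-Lipschitz. It satisfies $\ell(0)=\zeta_j$ and $\ell(w_j)=g_j\in\partial k_j(w_j)$. Since $\partial k_j$ is nondecreasing, $g_j$ lies between $-v_j^*$ and $\ell(v_j^*)$. This gives the second bound.

The claim for $h$ follows from (6) and Markov's inequality. So does the claim for $\zeta$, because $U_{\{j\}}(\nu)$ is independent of $a_j$, and w.h.p. $\|U_{\{j\}}(\nu)\|\le\|u\|+\|A\|\|w\|\le K\sqrt n$ for all $j$.

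For $u$, let $F_i$ be $F$ without its $i$th squared residual, and let $w^{(i)}$ minimize $F_i$ over the ball $\|v\|^2\le Kn$. When $w$ lies in this ball, both $F(w)\le F(w^{(i)})$ and $F_i(w^{(i)})\le F_i(w)$ hold. Adding them gives $|u_i|\le|\nu_i-(Aw^{(i)})_i|$. The vector $w^{(i)}$ is independent of row $i$, so the right side has a bounded fourth moment by (6). ∎

### B.3 Removing Two Columns

Let $\Sigma_n$ be the $2\times2$ Gram matrix of $u/\sqrt m$ and $\nu/\sqrt m$. For a bounded Lipschitz $\psi$ on $\mathbb R^3$, put $\bar\psi(\Sigma)=\mathbb E\psi(X,Z,H)$, where $(Z,H)\sim\mathcal N(0,\Sigma)$ is independent of $X$.

**Lemma 4.** *If $\sigma>0$, then $q_n\ge-o_P(1)$ and*

$$\frac1n\sum_j\psi(x_{0j},\,g_j+q_nw_j,\,h_j)=\bar\psi(\Sigma_n)+o_P(1).$$

*Proof.* **Step 1: Linearization.** Take $J=\{1,2\}$ and $\tilde u=U_J(\nu)$. Exchangeability and Lemma 3 give $w_1,w_2=O_P(1)$. By (8), $\|u-\tilde u\|=O_P(1)$, and hence $\|U_J(0)\|=O_P(\sqrt m)$. For $t\in\mathbb R^2$, define

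$$D(t)=\phi_J(\nu-t_1a_1-t_2a_2)-\phi_J(\nu)+(t_1a_1+t_2a_2)^T\tilde u-\tfrac12q_n\|t\|^2.$$

Lemma 1, applied conditionally on $\phi_J$, gives $D(t)=o_P(1)$ for each $t$. Convexity gives $D(t)\ge-\frac12q_n\|t\|^2$, so $q_n\ge-o_P(1)$.

The gradient of $D$ has Lipschitz constant $\Lambda=\|A\|^2+|q_n|=O_P(1)$. For every $\eta>0$,

$$|\partial_jD(t)|\le|D(t+\eta e_j)-D(t)|/\eta+\Lambda\eta.$$

So $\nabla D\to0$ in probability at each point, and uniformly on bounded sets by a finite grid. Evaluating at $(w_1,w_2)$ and using (8), we obtain

$$g_j+q_nw_j=a_j^T\tilde u+o_P(1),\qquad j=1,2.\tag{12}$$

**Step 2: Averaging.** Put $B_j=\psi(x_{0j},g_j+q_nw_j,h_j)-\bar\psi(\Sigma_n)$. These variables are bounded and exchangeable, so it suffices to show that $\mathbb EB_1B_2\to0$.

Define $\tilde\Sigma_n$ with $\tilde u$ in place of $u$. By (12), for $j=1,2$ we may replace $B_j$ by

$$\tilde B_j=\psi(x_{0j},a_j^T\tilde u,a_j^T\nu)-\bar\psi(\tilde\Sigma_n).$$

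Given $(\tilde u,\nu)$, these two variables are independent. The matrices $\tilde\Sigma_n$ are tight, and $\|\tilde u\|_\infty+\|\nu\|_\infty=O_P(m^{1/4})$ by Lemma 3. By the central limit theorem, both conditional means tend to zero in probability. ∎

### B.4 Identifying the Limit

The following proposition, with $\epsilon=0$, completes the proof of Theorem 1.

**Proposition 1.** *Let $\sigma>0$. The problem $\max_\beta\min_p\Psi$ has a finite value $C$ and a unique solution $(p,\beta)$, with $\beta>0$. Put*

$$q=\beta/p,\qquad W=\arg\min_v\{\tfrac q2v^2-\beta\Gamma v+k(X,v)\},\qquad G=\beta\Gamma-qW.$$

*Then*

$$\mathbb E[\Gamma W]=\gamma p(1-q),\qquad\mathbb EW^2=\gamma(p^2-\sigma^2).\tag{13}$$

*In probability, $\Phi/n\to C$, $q_n\to q$, and the empirical law of $(x_{0j},w_j,g_j)$ tends to the law of $(X,W,G)$. If $\epsilon>0$, then also $\|w\|^2/n\to\mathbb EW^2$.*

*Proof.* **Step 1: Reduction to fixed sequences.** Call a sequence of realizations, along infinitely many $n$, *typical* if:

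- the bounds of Lemma 3 hold with a fixed constant;
- the limits of Lemma 4 hold for a countable convergence-determining family of $\psi$;
- the law of large numbers holds for $\nu_i^2$ and for $(S_f(1,x_{0j})-L)_+$, $L=0,1,\dots$

Consider any events whose probabilities stay above some $\eta>0$ along a subsequence. Choose the constant so that the bounds fail with probability below $\eta/2$. Thin the subsequence so that the limits hold almost surely. Some outcome then satisfies the limits, and lies in infinitely many of the events with the bounds in force. So these events contain a typical sequence.

It therefore suffices to show that each typical sequence has a subsequence on which the claims hold.

**Step 2: Two equations.** Pass to a subsequence on which $\|u\|^2/m\to\beta^2$ and $q_n\to q$ for some $\beta,q\ge0$, and the empirical law of $(x_{0j},w_j,g_j,h_j)$ converges. Call its limit $(X,W,G,H)$. We show that these are the objects in the statement.

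By continuity of $k$, $G\in\partial_vk(X,W)$. Put $Z=G+qW$. By Lemma 4, $(Z,H)$ is centered Gaussian and independent of $X$, with

$$\mathbb EZ^2=\beta^2,\qquad\mathbb E[ZH]=\sigma^2q,\qquad\mathbb EH^2=\sigma^2.$$

By Lemma 3 and (11), the arrays $g_j^2$, $h_j^2$, $(v_j^*)^2$ and $k_j(v_j^*)$ are uniformly integrable under the empirical laws. Since $\|w\|^2\le Kn$, so are $g_jw_j$ and $h_jw_j$. So is $k_j(w_j)$, which lies between $0$ and $k_j(v_j^*)+g_j(w_j-v_j^*)$. If $\epsilon>0$, so is $w_j^2$, because $\epsilon|w_j-v_j^*|\le|g_j+v_j^*|$.

Taking limits in (5) and in the cost now gives

$$\mathbb E[HW]=\gamma\sigma^2(1-q),\qquad\mathbb E[GW]=\gamma(\sigma^2q-\beta^2),\tag{14}$$

$$\Phi/n\to C:=\tfrac12\gamma\beta^2+\mathbb Ek(X,W).$$

**Step 3: The curvature is positive.** The variable $W$ minimizes $\frac q2v^2-Zv+k(X,v)$. This minimizer is almost surely unique, even if $q=0$. Indeed, for each $x$ the function $k(x,v)-zv$ has at most one minimizer when $z=0$, and also for all but countably many $z$. The variable $Z$ is independent of $X$, and either vanishes or has a density. Thus $W$ is a function of $(X,Z)$.

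If $q=0$, then $H$ is independent of $(X,Z)$. This gives $\mathbb E[HW]=0$, contrary to (14). Hence $q>0$, and $\mathbb E[ZH]>0$ forces $\beta>0$.

Put $p=\beta/q$ and $\Gamma=Z/\beta$. Substituting $\mathbb E[H\mid X,Z]=\sigma^2\Gamma/p$ and $G=\beta\Gamma-qW$ in (14) gives (13).

**Step 4: The saddle point.** Taking $v=W$ in (7) and using (13), we get

$$\Psi(p,\beta')\le C-\tfrac\gamma2(\beta'-\beta)^2\qquad\text{for all }\beta'\ge0.$$

For the other direction, insert in (7) the pointwise bounds

$$\frac{v^2}{2p'}\ge\frac{vW}p-\frac{p'W^2}{2p^2},\qquad k(X,v)\ge k(X,W)+G(v-W).$$

The terms in $v$ cancel, and (13) and (14) give

$$\Psi(p',\beta)\ge C+\frac{\gamma\beta\sigma^2(p'-p)^2}{2p^2p'}\qquad\text{for all }p'>0.$$

So $(p,\beta)$ is a strict saddle point. It is therefore the unique solution of the max-min problem, whose value is $C$. ∎

## C Proof of Theorem 2

The case $\mathbb ES_f(1,X)=\infty$ was settled in Section B.2. Unprimed symbols now refer to (1), with $\epsilon=0$ and $\sigma\ge0$. Primed symbols refer to the problem with $\epsilon>0$ and noise $\nu'=\nu+\epsilon e$, where $e$ is an independent standard Gaussian vector. Proposition 1 applies to the primed problem, and we give its limiting objects the subscript $\epsilon$.

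A quantity is *negligible* if it tends to zero in probability as first $n\to\infty$ and then $\epsilon\to0$. Constants $K$ do not depend on $\epsilon$.

**Step 1: Stability.** Let $\kappa\ge0$ be the strong convexity modulus of $f$. Monotonicity of $\partial f$ gives

$$(g'-\epsilon w'-g)^T(w'-w)\ge\kappa\|w'-w\|^2.$$

Since $A(w'-w)=\epsilon e-(u'-u)$, it follows that w.h.p.

$$\tfrac12\|u'-u\|^2+\epsilon\,w'^T(w'-w)+\kappa\|w'-w\|^2\le\tfrac12\epsilon^2\|e\|^2\le\epsilon^2m.\tag{15}$$

Now $2w'^T(w'-w)\ge\|w'\|^2-\|w\|^2$. By Lemma 3, w.h.p.

$$\|w'\|^2\le Kn,\qquad\|u'-u\|^2+\kappa\|w'-w\|^2\le K\epsilon n.\tag{16}$$

Evaluating each objective at the minimizer of the other gives $|\Phi'-\Phi|\le K\epsilon n$.

**Step 2: The scalar limit.** Since $W_\epsilon$ is nondecreasing in $\Gamma$, (13) gives $q_\epsilon\le1$. By (13) and (16), $\beta_\epsilon\le p_\epsilon\le K$. Let $(p,\beta)$ be a limit point as $\epsilon\to0$. Dominated convergence shows that $\Psi_\epsilon$ is jointly continuous in $\epsilon$ and its arguments. Since $\Psi\le\Psi_\epsilon$, for every $t>0$ we have

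$$C_f\le C_\epsilon\le\Psi_\epsilon(t,\beta_\epsilon)\to\Psi(t,\beta).$$

Hence $C_\epsilon\to C_f$, which proves the claim about the cost. Also, $\beta$ is the maximizer of the strictly concave function $\inf_t\Psi(t,\cdot)$.

Suppose that (3) has a unique solution. Then $\beta=\hat\beta>0$, because $\Psi(\cdot,0)$ is constant. So $p\ge\beta>0$ and $\Psi(p,\beta)=\lim C_\epsilon=C_f$, which gives $p=\hat p$. Put $q=\beta/p$.

For small $\epsilon$, comparison with the point in (11) gives $W_\epsilon^2\le K(\Gamma^2+S_f(1,X))$. Thus $W_\epsilon\to W$ in $L^2$, and (13) holds in the limit.

It remains to show that $\|w-w'\|^2/n$ is negligible. For $\kappa>0$, this is (16). So let $f(x)=\lambda|x|$.

**Step 3: A one-sided form of (12).** We use the nearly active columns, a device from [2], and project them away as in [9]. For the LASSO, $G=\beta\Gamma-qW$ equals $qX+\beta\Gamma$ clipped to $[-\lambda,\lambda]$. Gaussian integration by parts in (13) gives

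$$q=1-\Pr(|G|=\lambda)/\gamma.$$

Let $\bar u=U_{\{1\}}(\nu)$, and let $\bar v$ attain $\phi_{\{1\}}(\nu)$. Fix $\eta\in(0,\lambda)$. Split $\{2,\dots,n\}$ into $S=\{j\ge2:|a_j^T\bar u|>\lambda-\eta\}$ and its complement $T$. Let $P$ project orthogonally to the columns in $S$. Both $\bar u$ and $P$ are independent of $a_1$.

By (8) and (16), $\|A^T\bar u-g'\|^2/n$ is negligible. Hence $|S|/n\le\Pr(|G|\ge\lambda-\eta)+o_P(1)$. Given the other columns, $x_0$ and $\nu$, the variable $\|Pa_1\|^2$ has mean $\operatorname{tr}P/m$ and variance $O(1/m)$. Together with (6) and a union bound, this gives

$$\|Pa_1\|^2\ge1-\frac{\Pr(|G|\ge\lambda-\eta)}\gamma-o_P(1),\qquad\rho:=\max_{j\ge2}|a_j^TPa_1|=o_P(1).$$

Put $\Delta=w-\bar v$, so that $\Delta_1=w_1$ and $(g-A^T\bar u)^T\Delta=-\|A\Delta\|^2$. In this inner product, the terms with $j\in S$ are nonnegative. For $j\in T$ we have $x_{0j}+\bar v_j=0$, so the $j$th term is at least $\eta|\Delta_j|$. Therefore

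$$(\zeta_1-g_1)w_1\ge\|PA\Delta\|^2+\eta\|\Delta_T\|_1\ge w_1^2\|Pa_1\|^2+(\eta-2\rho|w_1|)\|\Delta_T\|_1.$$

Since $w_1=O_P(1)$ and $\eta$ is arbitrary,

$$(\zeta_1-g_1)w_1\ge(q-o_P(1))\,w_1^2.\tag{17}$$

**Step 4: Comparing the two errors.** Let $\omega(z)$ minimize $\frac q2v^2-zv+f(x_{01}+v)$. This map is nondecreasing and $1/q$-Lipschitz, and $w_1=\omega(g_1+qw_1)$. By (17), $w_1$ lies within $o_P(1)$ of the interval between $0$ and $\omega(\zeta_1)$.

Similarly, $w_1'=\omega(g_1'+(q-\epsilon)w_1')$. By (12), the argument differs negligibly from $a_1^T\tilde u'$. This in turn differs negligibly from $\zeta_1$, because $\tilde u'-\bar u$ is independent of $a_1$ and $\|\tilde u'-\bar u\|^2/m$ is negligible. So $w_1'-\omega(\zeta_1)$ is negligible.

Write $w=v+r$, where $v_j$ is the point between $0$ and $w_j'$ nearest to $w_j$. Then $\|r\|\le\|w\|$, and by exchangeability $\frac1n\sum_j\min\{1,|r_j|\}$ is negligible. The squares $w_j'^2$ are uniformly integrable in the iterated limit, by Proposition 1 and Step 2. Hence $w'^Tr/n$ is negligible. By (15), w.h.p.

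$$\|w'-v\|^2\le w'^T(w'-v)=w'^T(w'-w)+w'^Tr\le\epsilon m+w'^Tr.$$

Thus, for each $L>0$, a negligible fraction of the entries of $w-w'$ exceed $L$ in absolute value. Also, $\|A(w-w')\|^2\le K\epsilon n$ by (16). Lemma 2, with $L$ arbitrarily small, shows that $\|w-w'\|^2/n$ is negligible. ∎
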